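# SkipCert: The Exact Horizon for Certifying Generation Risks of Growing Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) is often improved by enlarging its knowledge base, yet existing risk certificates apply only to the knowledge base on which they were calibrated. We answer: *1) how the risk of an arbitrary RAG system can depend on the size of its knowledge base, 2) how to certify now the risk it will have at $t$ times the present size, and 3) exactly how much data this takes.* The results cover every generator and every adaptive, multi-hop strategy that reads $k$ documents by exact score-based search. We reduce all such systems to one function of one variable. We then give SkipCert, a finite-sample certificate that deliberately skips good documents and combines the resulting losses with signed weights. Our main theorem determines the minimax width of such certificates up to $o(1)$ as $k\to\infty$, and shows that SkipCert attains it. There is an all-or-nothing transition at sample size $e^{k\Psi(t)}$, where $\Psi$ has an elementary parametric form, and the critical window is Gaussian. For example, certifying a doubling of the knowledge base takes about $2.50^k$ samples, up to subexponential factors.

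## 1 Introduction

The C-RAG framework (Kang et al., 2024) turns calibration data into a high-confidence bound on the generation risk of a RAG model. Its analysis suggests that a larger knowledge base lowers this risk, and experiments support the suggestion (Shao et al., 2024). Large knowledge bases are expensive, however, and the certificate can be computed only after one has been built. We therefore ask:

*Can the risk with a larger knowledge base be certified before its documents are collected? How far ahead can a certificate reach? Do long contexts or multi-hop retrieval change the answer?*

The answer is governed by the increasing bijection $\Psi:(1,\infty)\to(0,\infty)$ defined by

$$
t=\frac{\pi(\vartheta+\sin\vartheta\cos\vartheta)}{2\vartheta^2},\qquad
\Psi(t)=\frac{2\pi\cos^2\vartheta}{\vartheta+\sin\vartheta\cos\vartheta},\qquad 0<\vartheta<\frac\pi2. \tag{1}
$$

Let the system read $k$ documents per query. Let $M$ be the smaller of the calibration size and an effective number of documents. We call $T=\Psi^{-1}(k^{-1}\log M)$ the **horizon**. We prove three results.

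(a) The whole scaling curve of the system is a Gamma average of one bounded function (Prop. 1).

(b) SkipCert certifies the risk at $t$ times the present size, with one run per calibration query (Prop. 2).

(c) As $k\to\infty$ with $\log M$ of order $k$, the smallest half-width that any certificate can guarantee is

$$
\tfrac12\,\mathbb P\big[\mathrm{Poisson}(kt/T)\ge k\big]+o(1),
$$

and SkipCert attains it (Thm. 1).

Before the horizon, the future risk can be determined with exponentially small error. Beyond it, no method can tell whether the risk will be near zero or near one, even with full access to the retriever and the generator.

## 2 Related work

**Risk certification for RAG** builds on distribution-free risk control (Bates et al., 2021). C-RAG and later methods (Jia et al., 2026; Akter et al., 2026) calibrate on the knowledge base in use. Kang et al. (2024) also study its size, for a one-layer transformer under assumptions on the retriever's contrastive loss. We certify black-box systems at sizes that have not been observed.

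**Predicting the unseen** goes back to the signed estimator of Good and Toulmin (1956). Orlitsky et al. (2016) showed that the number of new species can be predicted a logarithmic factor ahead. Polyanskiy and Wu (2019) found the optimal error exponent. In our terms, this is a problem about exact-match retrieval with $k=1$. Hao and Li (2020) count new species that will appear at least $\mu$ times, and determine a horizon $(\log n)/\mu$ up to constants. Related work extrapolates accuracy in the number of classes (Zheng et al., 2018) and pass@$N$ in the sampling budget (Singh and Singh, 2026; arXiv:2612.08876). We treat arbitrary losses of $k$ adaptively retrieved documents and find the exact threshold and transition profile when $k$ is comparable to $\log M$.

**Methods.** Combining convex duality with complex analysis follows Polyanskiy and Wu (2019), who build on Donoho and Liu (1991). Prop. 1 is a Gamma-type identity in the spirit of Møller and Zuyev (1996). The hard instances use secret sharing (Shamir, 1979) and a stepping-up construction familiar from Ramsey theory. The main new tool is Prop. 3, in which one explicit holomorphic curve yields both the upper and the lower bound.

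## 3 Preliminaries

Write $\gamma_{j,s}(u)=s^ju^{j-1}e^{-su}/(j-1)!$ and $\gamma_j=\gamma_{j,1}$. Let $\Gamma_k$ have density $\gamma_k$, so that $\mathbb P[\Gamma_k\le\theta]=\mathbb P[\mathrm{Poisson}(\theta)\ge k]$. For bounded real $f$ on $(0,\infty)$ and $\operatorname{Re}s>0$, put

$$
R_f(s)=\int f\gamma_{k,s},\qquad a_i(f)=\int f\gamma_{k+i}\quad(i\ge0).
$$

Expanding $e^{(1-s)u}$ gives, in $L^1$ and for $|1-s|<1$,

$$
\gamma_{j,s}=s^j\sum_{l\ge0}\binom{j+l-1}{l}(1-s)^l\gamma_{j+l}. \tag{2}
$$

We use three standard facts. The first two concern a Poisson process $\Pi$ with intensity $\nu$ (Last and Penrose, 2017, Chs. 4 and 18).

- **Mecke formula.** For $F\ge0$, summing over $k$-tuples $d$ of distinct points of $\Pi$, we have $\mathbb E\sum_dF(d,\Pi\setminus d)=\int\mathbb EF(d,\Pi)\,\nu^k(\mathrm dd)$.
- **Poincaré inequality.** For bounded $A$, we have $\operatorname{Var}A(\Pi)\le\mathbb E\sum_{d\in\Pi}(A(\Pi)-A(\Pi\setminus d))^2$.
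- **Three-lines theorem** (Phragmén–Lindelöf form). Let $F$ be holomorphic on $S=\{0\le\operatorname{Re}\zeta\le\pi/2\}$ with $|F(\zeta)|\le e^{O(1+|\zeta|^2)}$. If $|F|\le K_0$ on the left edge and $|F|\le K_1$ on the right edge, then $|F(\zeta)|\le K_0^{1-\alpha}K_1^\alpha$, where $\alpha=2\operatorname{Re}\zeta/\pi$.

## 4 Generation risks of growing knowledge bases

### 4.1 Problem setup

Let $\mu$ be an unknown finite measure on documents. The knowledge base $\Pi_s$ is a Poisson process with intensity $s\mu$, increasing in $s$. Thus it holds a Poisson number of i.i.d. documents. The present knowledge base is $\Pi_1$ and the future one is $\Pi_t$, with $t\ge1$. Documents carry independent uniform tags that break ties.

**Definition 1 ($k$-read system).** Given a query $X$, the system takes $k$ steps. At each step it chooses a score function with values in $[-\infty,\infty)$, depending arbitrarily on $X$ and the documents read so far. It receives the highest-scoring document not yet returned, or $\bot$ if no such document has finite score. It then generates an output, which incurs a loss $\ell\in[0,1]$ against the reference $Y$. All maps are measurable, and random seeds are included in $X$.

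This covers top-$k$ retrieval with any language model, including the generation protocol of C-RAG. It also covers query rewriting, multi-hop agents and reranking. Every candidate that a reranker examines counts toward $k$.

The **generation risk** $R(\Pi)$ is the expected loss with knowledge base $\Pi$, over $(X,Y)\sim\mathcal P$. We observe $\Pi_1$ and $m$ i.i.d. calibration pairs from $\mathcal P$, independent of the documents. The goal is to certify $R(\Pi_t)$.

### 4.2 Skipping protocol

A **run with $i$ skips** draws $(i_1,\dots,i_k)$ uniformly from the nonnegative integer vectors with sum $i$. At step $r$, it discards the best $i_r$ remaining documents of finite score and returns the next one, or $\bot$ if they run out. Discarded documents stay unavailable for the rest of the run. A document is *touched* if it is returned or discarded.

Fix weights $w=(w_0,\dots,w_J)$. For each calibration pair, SkipCert draws $I$ with $\mathbb P[I=i]=|w_i|/\|w\|_1$, makes one run with $I$ skips, and records

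$$
\tfrac12+\|w\|_1\operatorname{sign}(w_I)\left(\ell-\tfrac12\right).
$$

The estimate $\hat R$ is the average of these $m$ values. For $w=0$, set $\hat R=1/2$.

If one unseen document could change every answer, more calibration queries would not help. The next quantity measures how far a system is from this situation.

**Definition 2 (spread).** An instance has *spread $H$* if the following holds for $s\in\{1,t\}$ and all $i\ge0$. Two runs with $i$ skips each, with independent queries and skip patterns but the same $\Pi_s$, touch at most $(1+i/k)^2/H$ common documents in expectation.

For example, runs that touch uniformly random subsets of $n$ documents give $H=n/k^2$.

### 4.3 Risk guarantees

**Proposition 1 (depth profile).** For every $k$-read system and every $(\mathcal P,\mu)$, there is a function $f:(0,\infty)\to[0,1]$ such that $\mathbb ER(\Pi_s)=R_f(s)$ for all $s>0$. Moreover, a run with $i$ skips on $\Pi_1$ has expected loss $a_i(f)$.

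**Proposition 2 (certificate).** Let $\beta(w)=\|\gamma_{k,t}-\sum_iw_i\gamma_{k+i}\|_{L^1}$. For every instance with spread $H$, with probability at least $1-\delta$,

$$
|\hat R-R(\Pi_t)|\le r(w):=\frac{\beta(w)}2+\|w\|_1\sqrt{\frac{\log(4/\delta)}{2m}}+\Big(1+\sum_i|w_i|\big(1+\tfrac ik\big)\Big)\sqrt{\frac2{\delta H}}.
$$

**Remark.** (R1) The argument of $f$ is the *depth* of a run: the $\mu$-mass of documents that would have displaced one that was read. Growth makes runs shallower, while skipping makes them deeper. (R2) The function $r$ is convex and does not involve the system. SkipCert takes $J=k^4$ and minimizes $r(w)$ before seeing any data. The proofs are in App. B.

## 5 Theoretical analysis of SkipCert

### 5.1 Analysis setup

Fix $\delta\in(0,1/2)$. Let $\varepsilon^*(k,t,m,H)$ be the infimum of all $\varepsilon$ for which some estimator satisfies

$$
\mathbb P\big[|\hat R-R(\Pi_t)|\le\varepsilon\big]\ge1-\delta
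$$

for every $k$-read system and every $(\mathcal P,\mu)$ with spread $H$. The estimator may be randomized. It knows the system completely, and may perform any computation on $\Pi_1$ and the calibration set. The constant estimate $1/2$ shows that $\varepsilon^*\le1/2$.

### 5.2 SkipCert attains the exact horizon

**Theorem 1 (minimax certificate width).** Let $M=\min(m,H)$ and $T=\Psi^{-1}(k^{-1}\log M)$. Let $k\to\infty$ while $k^{-1}\log M$ stays in a compact subset of $(0,\infty)$. Then

$$
\sup_{t\ge1}\Big|\,\varepsilon^*(k,t,m,H)-\tfrac12\,\mathbb P\big[\Gamma_k\le kt/T\big]\Big|\longrightarrow0.
$$

The same holds with the SkipCert half-width $\min_wr(w)$ in place of $\varepsilon^*$. For fixed $c>0$ and $t\le(1-c)T$, both quantities are exponentially small in $k$.

**Corollary 1 (sample complexity).** Fix $t>1$ and $\varepsilon\in(0,1/2)$. The least $M$ with $\varepsilon^*(k,t,M,M)\le\varepsilon$ satisfies

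$$
\log M=k\,\Psi(t)+\sqrt k\;t\Psi'(t)\,\Phi^{-1}(1-2\varepsilon)+o(\sqrt k),
$$

where $\Phi$ is the standard normal distribution function.

*Proof.* For $T=t(1+z/\sqrt k)$, Thm. 1 and the central limit theorem give $\varepsilon^*\to\Phi(-z)/2$. Now expand $k\Psi(T)$ and use that $\varepsilon^*$ is nonincreasing in $M$. ∎

**Remark.** (R1) A future run has depth $\Gamma_k/t$. The theorem says that the profile can be learned at depths above $k/T$ and is undetermined below. (R2) Multi-hop retrieval carries no extra cost. The upper bound covers all adaptive systems, while the lower bound uses a single top-$k$ search. (R3) The spread condition is necessary, since $H$ limits the horizon exactly as $m$ does. (R4) A perfect retriever does not help. In the hard instances, every relevant document outranks every irrelevant one.

### 5.3 One curve gives both bounds

Fix $\vartheta\in(0,\pi/2)$, and let $T$ and $\Psi=\Psi(T)$ be the two values in (1). On the strip $S$, define

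$$
\tau=\frac{\vartheta\tan\vartheta\cot\zeta-\zeta}{\pi},\qquad
h=\frac{\Psi\sin^2\zeta}{\sin^2\vartheta-\sin^2\zeta},\qquad
B=\frac{\sin(\vartheta-\zeta)}{\sin(\vartheta+\zeta)},
$$

$$
y=\tau h,\qquad x=\tau^2h,\qquad s=\frac{1-y}{x}.
$$

**Proposition 3 (two dual inequalities).** The functions $x,y,s,B$ and $(1-y)/B$ extend holomorphically to $S$, and $\operatorname{Re}s>0$ there. For all $k\ge1$ and $\zeta\in S$, with $\alpha=2\operatorname{Re}\zeta/\pi$, the following hold.

(a) If $|f|\le1$ and $|a_i(f)|\le\sigma$ for all $i\ge0$, then

$$
|R_f(s(\zeta))|\le\Big|\frac{1-y}{B}\Big|^k\sigma^\alpha.
$$

(b) If $P(\theta)=\sum_{j\ge k}c_je^{-\theta}\theta^j/j!$ is a finite sum and $\|P\|=\sup_{\theta\ge0}|P(\theta)|$, then

$$
|P(kx(\zeta))|\le|e^yB|^k\,\|P\|^{1-\alpha}\,\|c\|_\infty^\alpha.
$$

(c) Put $\kappa=\vartheta\Psi/(\pi\sin\vartheta\cos\vartheta)$. As $\zeta\to0$, locally uniformly in $\vartheta$,

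$$
x=\frac1T+O(\zeta^2),\qquad s=T(1-\kappa\zeta)+O(\zeta^2),
$$

$$
y+\log B=-\frac{\Psi\zeta}\pi+O(\zeta^3),\qquad
\log\frac{1-y}B=\frac{\Psi\zeta}\pi-\frac{\kappa^2\zeta^2}2+O(\zeta^3).
$$

*Proof sketch of Thm. 1.* Runs with skips measure each $a_i(f)$ to accuracy about $\sigma=M^{-1/2}=e^{-k\Psi(T)/2}$. At this value, the terms linear in $\zeta$ cancel in (a). They also cancel in (b) when $\|P\|=1$ and $\|c\|_\infty=1/\sigma$. Inequality (a) then forces two profiles that fit the data to agree, in the limit, above depth $k/T$. Inequality (b) produces, by duality, indistinguishable instances that disagree below it. Apps. C–E give the details.

## 6 SkipCert under distribution shifts

The query distribution may change while the knowledge base grows. Let $d_H^2(\mathcal P,\mathcal Q)=1-\int\sqrt{\mathrm d\mathcal P\,\mathrm d\mathcal Q}$, and let $\hat\alpha$ be $\hat R+r(w)$ clipped to $[0,1]$.

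**Corollary 2.** On the event of Prop. 2, every $\mathcal Q$ with $d_H(\mathcal P,\mathcal Q)\le\rho\le1$ has risk

$$
R_{\mathcal Q}(\Pi_t)\le\sin^2\min\big\{\tfrac\pi2,\ \arcsin\sqrt{\hat\alpha}+\arccos(1-\rho^2)\big\}.
$$

*Proof.* Map $(X,Y)$ to a Bernoulli variable with mean $\ell$. The standard data-processing inequality gives $\cos(\arcsin\sqrt{R_{\mathcal Q}}-\arcsin\sqrt{R_{\mathcal P}})\ge1-\rho^2$. ∎

**Remark.** By Prop. 1, growth is itself a shift of the depth distribution, with $d_H^2=1-(2\sqrt t/(1+t))^k$. One could insert this radius into a Hellinger certificate such as that of C-RAG. However, the radius tends to one as soon as $t-1\gg k^{-1/2}$, whatever the calibration size.

## 7 Evaluation of the threshold

Eq. (1) gives $\Psi(t)\sim\frac{\pi^2}4(t-1)^2$ as $t\downarrow1$, and $\Psi(t)\sim t$ as $t\to\infty$. Some intermediate values follow. They are exponential rates, not sample sizes for small $k$.

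| Growth factor $t$ | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|
| $\Psi(t)$ | 0.342 | 0.916 | 2.12 | 9.68 |
| Sample cost per document read, $e^{\Psi(t)}$ | 1.41 | 2.50 | 8.3 | $1.6\times10^4$ |

For comparison, the unbiased Good–Toulmin weights from (2) have total size $(t/(2-t))^k$, and are not summable once $t\ge2$.

## 8 Conclusion

The risk of a RAG system can be certified for a knowledge base that does not yet exist, with no assumption on the generator. For large contexts, this is possible up to the growth factor $\Psi^{-1}(k^{-1}\log M)$ and no further. A guarantee beyond that point must rely on additional assumptions about the system or the data.

## A Limitations and future work

Props. 1–3 hold for every $k$, but Thm. 1 is asymptotic. It is also a worst-case result. Its hard generator needs all $k$ documents jointly, and generators that combine evidence more smoothly may have longer horizons.

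New documents must come from the same source as old ones. The search must be exact, with scores that do not depend on the rest of the knowledge base. A lower bound on the spread must be supplied. We report no experiments.

## B Proofs for Sec. 4

### B.1 Proof of Prop. 1

Extend the document space by a copy of $[0,\infty)$, and extend $\mu$ by Lebesgue measure on it. The new points are placeholders, which the system sees as $\bot$. Every step ranks them below the documents of finite score and above those of score $-\infty$. Among themselves, smaller positions rank higher. This does not change what any run reads, and now every step returns a point.

Fix $(X,Y)$. A tuple $d=(d_1,\dots,d_k)$ determines the ranking at each step and a loss $\ell(d)$. Let $V_r$ be the set of points that the $r$-th ranking puts above $d_r$. Call $d$ *admissible* if, for each $r$, the point $d_r$ lies outside $V_1\cup\dots\cup V_{r-1}$ and does not have score $-\infty$ at step $r$. For admissible $d$, put

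$$
W_r=V_r\setminus(V_1\cup\dots\cup V_{r-1}),\qquad u_r=\mu(W_r)<\infty,\qquad u=\sum_ru_r.
$$

By induction, a run that has returned $d_1,\dots,d_r$ has removed exactly these points and the points in $V_1\cup\dots\cup V_r$. So the run with pattern $(i_1,\dots,i_k)$ returns a tuple $d$ of distinct points exactly when $d$ is admissible and each $W_r$ contains $i_r$ other points of the process. The sets $W_r$ are disjoint. By the Mecke formula, the expected loss on $\Pi_s$ is

$$
s^k\,\mathbb E_{X,Y}\int_{\text{admissible}}\ell(d)\prod_{r=1}^k\frac{e^{-su_r}(su_r)^{i_r}}{i_r!}\,\mu^k(\mathrm dd). \tag{3}
$$

Let $\nu_\ell$ be the image under $u$ of the measure $\ell\,\mathbf 1_{\text{admissible}}\,\mathrm d\mu^k\,\mathrm d\mathcal P$. Taking $\ell\equiv1$ and no skips gives $\int e^{-su}\nu_1(\mathrm du)=s^{-k}$ for all $s>0$. By uniqueness of Laplace transforms, $\nu_1(\mathrm du)=u^{k-1}\mathrm du/(k-1)!$. Since $0\le\nu_\ell\le\nu_1$, we have $\nu_\ell=f\nu_1$ for some $0\le f\le1$.

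With no skips, (3) equals $R_f(s)$. With $s=1$, the multinomial theorem shows that the sum of (3) over all patterns of total $i$ is $\int e^{-u}u^i\,\nu_\ell(\mathrm du)/i!$. Dividing by the number of patterns, $\binom{k+i-1}i$, gives $a_i(f)$. ∎

### B.2 Proof of Prop. 2

Let $A_i(\Pi)$ be the expected loss of a run with $i$ skips, given $\Pi$. Conditionally on $\Pi_1$, the recorded values are i.i.d. and lie in an interval of length $\|w\|_1$. Their mean is $F=\frac12+\sum_iw_i(A_i(\Pi_1)-\frac12)$. By Hoeffding's inequality, $|\hat R-F|$ exceeds the second term of $r(w)$ with probability at most $\delta/2$.

By Prop. 1,

$$
|\mathbb EF-\mathbb ER(\Pi_t)|=\Big|\int\big(f-\tfrac12\big)\Big(\sum_iw_i\gamma_{k+i}-\gamma_{k,t}\Big)\Big|\le\frac{\beta(w)}2.
$$

Let $p_i(d)$ be the probability, given $\Pi$, that a run with $i$ skips touches $d$. Deleting an untouched document does not change a run, so $|A_i(\Pi)-A_i(\Pi\setminus d)|\le p_i(d)$. Also, $\sum_dp_i(d)^2$ is the conditional expected overlap of two independent runs. The Poincaré inequality therefore gives

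$$
\operatorname{Var}A_i(\Pi_1)\le(1+i/k)^2/H,\qquad \operatorname{Var}R(\Pi_t)\le1/H.
$$

Add the standard deviations and apply Chebyshev's inequality to $F-R(\Pi_t)$ at level $\delta/2$. This gives the third term. ∎

## C Proof of Prop. 3

Put $A=\vartheta+\sin\vartheta\cos\vartheta$, which increases from $0$ to $\pi/2$. Differentiating (1) gives

$$
\frac{\mathrm dT}{\mathrm d\vartheta}=-\frac{\pi\sin\vartheta\,(\vartheta\sin\vartheta+\cos\vartheta)}{\vartheta^3},\qquad
\frac{\mathrm d\Psi}{\mathrm d\vartheta}=-\frac{4\pi\cos\vartheta\,(\vartheta\sin\vartheta+\cos\vartheta)}{A^2}.
$$

Both are negative. With the endpoint limits, this shows that (1) defines an increasing diffeomorphism from $(1,\infty)$ to $(0,\infty)$.

**Holomorphy.** Off the real axis, $\operatorname{Im}\tau$ and $\operatorname{Im}\zeta$ have opposite signs. On $(0,\pi/2]$, we have $\tau'<0$. So the only zero of $\tau$ in $S$ is a simple zero at $\vartheta$. Its only pole is a simple pole at $0$. The function $h$ has a double zero at $0$, a simple pole at $\vartheta$, and no other zeros or poles in $S$.

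Hence $x$, $y$ and $B$ are holomorphic on $S$. Each of $x$ and $B$ has just one zero, a simple zero at $\vartheta$. Moreover,

$$
y(\vartheta)=\frac{\tau'(\vartheta)\,\Psi\sin^2\vartheta}{-2\sin\vartheta\cos\vartheta}=\frac{A\Psi}{2\pi\cos^2\vartheta}=1.
$$

So $s$, $B/x$ and $(1-y)/B$ are holomorphic as well. The function $B$ is bounded, and $|B|=1$ on both edges.

**Left edge.** Here $\tau$ is imaginary and $h<0$, except at $\zeta=0$, where we use continuity. Hence

$$
x>0,\qquad\operatorname{Re}y=0,\qquad\operatorname{Re}s=1/|x|. \tag{4}
$$

**Right edge.** For $\zeta=\pi/2+iv$,

$$
\tau=-\frac12-\frac i\pi(\vartheta\tan\vartheta\tanh v+v),\qquad
h=\frac{-\Psi}{\cos^2\vartheta\,(1+\tan^2\vartheta\tanh^2v)}.
$$

Thus $1+\tau=-\bar\tau$, and $x+y=\tau(1+\tau)h=|x|$. Furthermore,

$$
|x|=\frac\pi{2A}\cdot\frac{1+\frac4{\pi^2}(\vartheta\tan\vartheta\tanh v+v)^2}{1+\tan^2\vartheta\tanh^2v}>1.
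$$

Indeed, $|v|\ge|\tanh v|$, and $\frac2\pi(\vartheta\tan\vartheta+1)\ge\tan\vartheta$ because $\cot\vartheta\ge\frac\pi2-\vartheta$. Since $1-s=(x+y-1)/x$, on this edge we have

$$
x+y=|x|,\qquad1-|1-s|=1/|x|. \tag{5}
$$

**Behavior at infinity.** As $|\operatorname{Im}\zeta|\to\infty$, uniformly in $S$, we have $h\to-\Psi$, $|\tau|\sim|\zeta|/\pi$ and $-\frac12\le\operatorname{Re}\tau\le o(1)$. So $x=(\Psi+o(1))|\tau|^2$ and $y=O(|\zeta|)$. From $s=1/x-1/\tau$ we get $|x|\operatorname{Re}s\ge1-o(1)$. Together with (4) and (5), the minimum principle on large rectangles shows that $\operatorname{Re}s>0$ on $S$.

**Proof of (a).** Let $G(z)=z^{-k}R_f(z)$. Then $|G(z)|\le(\operatorname{Re}z)^{-k}$. By (2), also $|G(z)|\le\sigma(1-|1-z|)^{-k}$ when $|1-z|<1$.

The function $G(s)(B/x)^k$ is holomorphic and bounded on $S$. By (4), its modulus is at most $1$ on the left edge. By (5), it is at most $\sigma$ on the right edge. Apply the three-lines theorem and use $sx=1-y$.

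**Proof of (b).** Since $P$ vanishes to order at least $k$ at $0$, the function $P(kx)e^{-ky}B^{-k}$ is holomorphic on $S$. Its modulus is at most $e^{O(1+|\zeta|^2)}$. By (4), it is at most $\|P\|$ on the left edge. By (5), on the right edge it is

$$
e^{-k|x|}\Big|\sum_jc_j\frac{(kx)^j}{j!}\Big|\le\|c\|_\infty.
$$

Apply the three-lines theorem again.

**Proof of (c).** Near $0$, the function $x$ is even, while $y$ and $\log B$ are odd. Direct computation gives

$$
x(0)=\frac{\vartheta^2\Psi}{\pi^2\cos^2\vartheta}=\frac1T,\qquad y'(0)=\kappa,\qquad(\log B)'(0)=-2\cot\vartheta=-\kappa-\frac\Psi\pi.
$$

All four expansions follow. ∎

## D Proof of the upper bound in Thm. 1

In this appendix and the next, $\lambda=k^{-2}$. The density of $\log\Gamma_k$ is at most $\sqrt k$. Therefore, uniformly in $a>0$,

$$
\mathbb P\big[\Gamma_k\le a(1+o(k^{-1/2}))\big]=\mathbb P[\Gamma_k\le a]+o(1). \tag{6}
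$$

For $J\le\infty$, define

$$
\Omega_J(t,\sigma)=\sup\big\{|R_f(t)|:\ |f|\le1,\ |a_i(f)|\le\sigma\text{ for all }i\le J\big\}.
$$

The function $\Omega_\infty$ is nondecreasing in $t$. To see this, let $0<c\le1$ and $f^c(u)=f(u/c)$. Then $R_{f^c}(t)=R_f(ct)$. By (2), $a_i(f^c)=\int f\gamma_{k+i,c}$ is a convex combination of the numbers $a_{i+l}(f)$, so $f^c$ is feasible whenever $f$ is.

**Lemma 1.** Let $T_k$ stay in a compact subset of $(1,\infty)$, and let $\sigma_k=e^{-k\Psi(T_k)/2}$. Uniformly in $t\ge1$,

$$
\Omega_\infty(t,\sigma_k)\le\mathbb P[\Gamma_k\le kt/T_k]+o(1).
$$

For $t\le(1-c)T_k$ with $c>0$ fixed, the left side is exponentially small.

*Proof.* For a small fixed $\zeta>0$, Prop. 3(a,c) gives $s(\zeta)\ge(1-c)T_k$ and $\Omega_\infty(s(\zeta),\sigma_k)\le e^{-k\kappa^2\zeta^2/4}$. Monotonicity proves the second claim.

For the first claim, take any sequence $t_k$ and feasible functions $f_k$. Set $g_k(v)=f_k((k+v\sqrt k)/T_k)$, extended by zero. Pass to a subsequence along which $g_k\to g$ weak-* in $L^\infty(\mathbb R)$, and $\sqrt k(1-t_k/T_k)\to z_0\in[-\infty,\infty]$. Note that $|g|\le1$.

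Let $V_k=(\Gamma_k-k)/\sqrt k$. Its density converges pointwise to the standard normal density $\phi$, and each exponential moment stays bounded for large $k$. Hence, for complex $z_k\to z$,

$$
R_{f_k}\Big(T_k\big(1-\tfrac{z_k}{\sqrt k}\big)\Big)=\big(1-\tfrac{z_k}{\sqrt k}\big)^ke^{z_k\sqrt k}\,\mathbb E\big[g_k(V_k)e^{z_kV_k}\big]\longrightarrow e^{-z^2/2}L(z), \tag{7}
$$

where $L(z)=\int g(v)\phi(v)e^{zv}\,\mathrm dv$.

For $\operatorname{Re}z\ge0$, apply Prop. 3(a) at $\zeta=z/(\kappa\sqrt k)$. By part (c), $s(\zeta)=T_k(1-z_k/\sqrt k)$ with $z_k\to z$, and the bound converges to $|e^{-z^2/2}|$. Thus $|L|\le1$ on the right half-plane.

The entire function $L_+(z)=\int_0^\infty g(v)\phi(v)e^{zv}\,\mathrm dv$ is therefore bounded by $3/2$ on the right half-plane. It is bounded by $1/2$ on the left half-plane, and tends to $0$ as $z\to-\infty$. By Liouville's theorem it vanishes, so $g=0$ almost everywhere on $(0,\infty)$.

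If $z_0$ is finite, (7) now gives

$$
\lim|R_{f_k}(t_k)|\le\int_{-\infty}^0\phi(v-z_0)\,\mathrm dv=\Phi(-z_0)=\lim\mathbb P[\Gamma_k\le kt_k/T_k].
$$

The case $z_0=+\infty$ follows from the finite case by monotonicity. The case $z_0=-\infty$ follows from $\Omega_\infty\le1$. ∎

**Choosing the weights.** Let $J=k^4$ and $\sigma=k^4M^{-1/2}$. In $L^1\oplus_1\ell^1_{J+1}$, consider the distance from $(\gamma_{k,t},0)$ to the subspace $\{(\sum_iw_i\gamma_{k+i},\sigma w)\}$. The Hahn–Banach formula for this distance reads

$$
\min_w\big\{\beta(w)+\sigma\|w\|_1\big\}=\Omega_J(t,\sigma).
$$

The last two terms of $r(w)$ total $O(M^{-1/2}+\sigma\|w\|_1/k)$. Hence, for large $k$,

$$
\varepsilon^*\le\min_wr(w)\le\tfrac12\Omega_J(t,\sigma)+O(M^{-1/2}). \tag{8}
$$

**Removing the truncation.** Let $f$ be feasible for $\Omega_J$, and put $\tilde f(u)=f(u/(1-\lambda))\,e^{-\lambda u/(1-\lambda)}$. A change of variables gives

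$$
a_i(\tilde f)=(1-\lambda)^{k+i}a_i(f),\qquad R_{\tilde f}\Big(\frac{t-\lambda}{1-\lambda}\Big)=\Big(1-\frac\lambda t\Big)^kR_f(t).
$$

For large $k$ we have $(1-\lambda)^J\le e^{-k^2}\le\sigma$, so $\tilde f$ is feasible for $\Omega_\infty$. By monotonicity,

$$
\Omega_J(t,\sigma)\le(1-\lambda)^{-k}\,\Omega_\infty\big(t/(1-\lambda),\sigma\big).
$$

Finally, $\sigma=e^{-k\Psi(T_k)/2}$ for some $T_k=T-O(k^{-1}\log k)$. Lemma 1, (6) and (8) give the upper bound and the exponential decay. ∎

## E Proof of the lower bound in Thm. 1

We build a system that succeeds when a query has at least $k$ relevant documents. Fewer than $k$ such documents will be undetectable, both from their contents and from their scores.

### E.1 Hiding the scores

**Lemma 2.** For every $K$ and $\epsilon>0$, there is a bounded random strictly increasing map $\psi:\{1,\dots,K\}\to\mathbb N$ with the following property. For any two sets $A,A'$ of equal size, the laws of $\psi(A)$ and $\psi(A')$ are within $\epsilon$ in total variation.

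*Proof.* We induct on an upper bound $r$ for the size. For $r=0$, take the identity. Suppose that $\psi$ works for $r-1$ with error $\epsilon/2$, and is bounded by $b$. Take a large integer $D$. Given $\psi$, draw independent uniform variables $W\in\{1,\dots,D^{b+1}\}$ and $E_j\in\{1,\dots,D^{\psi(j)}\}$. Put $\psi'(j)=W+E_1+\dots+E_j$.

Let $A=\{j_1<\dots<j_p\}$ with $1\le p\le r$. Condition on $\psi$ and on all $E_j$ with $j\notin\{j_2,\dots,j_p\}$. Then $\psi'(j_1)$ and the successive differences of $\psi'(A)$ are translates of $W,E_{j_2},\dots,E_{j_p}$. Each translation is at most a fraction $2/D$ of the corresponding range.

So, up to error $2r/D$, the set $\psi'(A)$ is generated from $\psi(\{j_2,\dots,j_p\})$ by a kernel that does not depend on $A$. The total error is at most $\epsilon/2+4r/D$, which is at most $\epsilon$ for large $D$. ∎

### E.2 Hard instances

For a probability measure $\varpi$ on $[0,\infty)$, draw $\theta\sim\varpi$ and $C\sim\mathrm{Poisson}(\theta)$. Let $Q_\varpi$ be the law of $C\,\mathbf 1\{C\ge k\}$, and let $g(\varpi)=\int\mathbb P[\Gamma_k\le t\theta]\,\varpi(\mathrm d\theta)$.

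**Lemma 3.** Let $N=\lceil kH\rceil$ and $m'=\min(m,N)$. For any $\varpi_+,\varpi_-$ and $\epsilon>0$, there are a top-$k$ system and two priors on instances with spread $H$ such that:

1. the two laws of the observed data are within $\mathrm{TV}(Q_{\varpi_+}^{\otimes m'},Q_{\varpi_-}^{\otimes m'})+\epsilon$;
2. under the respective priors, $\mathbb E|R(\Pi_t)-1+g(\varpi_\pm)|\le N^{-1/2}+\epsilon$.

*Proof.* **The system.** Let $\mathbb F$ be a finite field. A document is a tuple $(c,v,a,b)$, with topic $c\le N$, priority $v\in\mathbb N$, and content $(a,b)\in\mathbb F^\times\times\mathbb F$. A query is a topic together with a key $\xi:\mathbb F^\times\to\mathbb F$.

The retriever scores documents of the query's topic by $-v$, and all others by $-\infty$. The generator interpolates a polynomial of degree less than $k$ through the $k$ points $(a,b-\xi(a))$, and outputs its value at $0$. It abstains if a document is missing or two values of $a$ coincide. The loss is $0$ for a correct answer and $1$ otherwise.

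**The priors.** Independently for each topic, draw $\theta\sim\varpi_\pm$, a uniform key $\xi$, a uniform polynomial $p$ of degree less than $k$, and a map $\psi$ on $\{1,\dots,2K\}$ from Lemma 2. The topic has one query, with probability $1/N$ and reference $Y=p(0)$. Its documents have uniform $a$ and are of two types.

- *Relevant* documents have total intensity $\theta$. They have $b=p(a)+\xi(a)$ and $v=\psi(j)$, with $j$ uniform on $\{1,\dots,K\}$.
- *Irrelevant* documents have total intensity $U$. They have uniform $b$ and $v=\psi(j)$, with $j$ uniform on $\{K+1,\dots,2K\}$.

Two runs overlap only if their topics agree. Their expected overlap is thus at most $(k+i)/N$, so the spread condition holds.

In the rest of this proof, $k,t,m,N$ are fixed. The notation $o(1)$ denotes a quantity made small by taking $U$ large, and then taking $K$ and $|\mathbb F|$ large and the error in Lemma 2 small. With probability $1-o(1)$, the documents of each topic in $\Pi_t$ have distinct values of $j$ and distinct values of $a$.

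**The data.** Condition on the topics of the calibration queries, which are independent of everything else. Consider a topic with $C$ relevant and $C'$ irrelevant documents in $\Pi_1$, listed by priority. The first $C$ are the relevant ones. By Lemma 2, the law of the sorted priorities depends only on $C+C'$, up to $o(1)$. Given the counts, the priorities are independent of the contents. There are three cases.

- The query is observed and $C\ge k$. Then the topic's data can be generated from $C$ without knowing $\theta$.
- The query is observed and $C<k$. The values of $p$ at $0$ and at $C$ other distinct points are independent and uniform. So $Y$, $\xi$ and all the values $b$ are independent and uniform, and the data depend only on $C+C'$.
- The query is not observed. The unknown key makes all values $b$ independent and uniform. Again the data depend only on $C+C'$.

For each fixed $C$, the law of $C+C'$ is within $o(1)$ of $\mathrm{Poisson}(U)$. So, up to $o(1)$, all the data are generated by one kernel from the values $C\mathbf 1\{C\ge k\}$ of at most $m'$ topics. This proves claim 1.

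**The risk.** A topic with at least $k$ relevant documents in $\Pi_t$ is answered correctly, outside an event of probability $o(1)$. Otherwise the system either abstains or reads an irrelevant document. In the latter case its output is uniform and independent of $Y$, because every Lagrange coefficient at $0$ is nonzero.

Hence $R(\Pi_t)$ is, up to $o(1)$ in $L^1$, an average of $N$ independent Bernoulli variables with mean $1-g(\varpi_\pm)$. This proves claim 2. ∎

### E.3 Indistinguishable priors

Let $\sigma=k^{-3}M^{-1/2}$, and define $T'$ by $\Psi(T')=\Psi(T)+k^{-3/5}$. Apply Prop. 3 with parameter $T'$ at $\zeta=k^{-1/3}$. Put $\theta_0=kx(\zeta)$ and $\eta=|e^yB|^k\sigma^{-\alpha}$. By part (c),

$$
\theta_0=\frac kT\big(1+O(k^{-3/5})\big),\qquad
\log\eta=\frac{k^{-1/3}}\pi\big(6\log k-k^{2/5}\big)+O(1)\longrightarrow-\infty.
$$

By part (b), $|P(\theta_0)|\le\eta\max\{\|P\|,\sigma\|c\|_\infty\}$ for every finitely supported real sequence $(c_j)_{j\ge k}$. Extend the functional $(P,\sigma c)\mapsto P(\theta_0)$ to $C_0[0,\infty)\oplus_\infty c_0$ by Hahn–Banach. Write $p_j(\theta)=e^{-\theta}\theta^j/j!$. The Riesz representation theorem gives a signed measure $\Delta=\Delta^+-\Delta^-$ with $\|\Delta\|\le\eta$, such that

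$$
d_j:=p_j(\theta_0)-\int p_j\,\mathrm d\Delta\qquad\text{satisfies}\qquad\sum_{j\ge k}|d_j|\le\eta\sigma.
$$

For a measure $\nu$, let $\mathsf D\nu$ be the image of $e^{-\lambda\theta}\nu(\mathrm d\theta)$ under $\theta\mapsto(1-\lambda)\theta$. Then $\int p_j\,\mathrm d(\mathsf D\nu)=(1-\lambda)^j\int p_j\,\mathrm d\nu$. Let $\mathsf E$ be the exponential law of rate $\lambda/(1-\lambda)$, for which $\int p_j\,\mathrm d\mathsf E=\lambda(1-\lambda)^j$. With $q=(1-\lambda)/(1+\eta)$, define

$$
\varpi_+=\lambda\mathsf E+q\,\mathsf D(\delta_{\theta_0}+\Delta^-)+q_+\delta_0,\qquad
\varpi_-=\lambda\mathsf E+q\,\mathsf D\Delta^++q_-\delta_0,
$$

where $q_\pm\ge0$ make the total masses equal to one.

**The data are indistinguishable.** For $j\ge k$, we have $Q_{\varpi_+}(j)-Q_{\varpi_-}(j)=q(1-\lambda)^jd_j$. The difference at $0$ is therefore at most $\eta\sigma$ in absolute value. For $j=0$ and for $j\ge k$, we have $Q_{\varpi_-}(j)\ge\lambda^2(1-\lambda)^j$. Hence, for large $k$,

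$$
\chi^2(Q_{\varpi_+}\|Q_{\varpi_-})\le\frac{2\eta^2\sigma^2}{\lambda^2}\le\frac2{k^2M}.
$$

Since $m'\le2kM$, the Kullback–Leibler divergence between the $m'$-fold products is at most $4/k$. By Pinsker's inequality, their total variation distance tends to zero.

**The future risks differ.** By (6), uniformly in $t$,

$$
g(\varpi_+)-g(\varpi_-)\ge q\Big(e^{-\lambda\theta_0}\,\mathbb P[\Gamma_k\le t(1-\lambda)\theta_0]-\eta\Big)=\mathbb P[\Gamma_k\le kt/T]-o(1).
$$

Apply Lemma 3 with $\epsilon=1/k$, noting that $N\ge M\to\infty$. Suppose that, along some sequence, an estimator guaranteed half-width at most $\frac12\mathbb P[\Gamma_k\le kt/T]-c$ for a fixed $c>0$. Compare its output with the midpoint of $1-g(\varpi_+)$ and $1-g(\varpi_-)$. This identifies the prior with error probability at most $\delta+o(1)$ under each prior.

The two laws of the data would then have total variation distance at least $1-2\delta-o(1)$, a contradiction. This proves the lower bound and completes the proof of Thm. 1. ∎
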